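# Large queues with service rate uncertainty select a worst fluid equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the arrival game of Ravner and Sakuma, a Poisson population with conflicting beliefs about the service time distribution chooses when to join a single-server queue with opening and closing times. The fluid version of this game can have a continuum of equilibria with different waiting times. We ask which of them describes a large stochastic system. We allow finitely many beliefs with finite variances, or a compact family with uniformly integrable squared service times, and let the population and the acceptance period grow in proportion. The scaled arrival curves of all stochastic equilibria converge to one convex curve, which depends on the beliefs only through their means. This outcome is the worst for everyone: no fluid equilibrium gives any type a longer wait. Spreading the beliefs away from the service rate at which capacity equals demand weakly increases the fluid wait attached to any given belief. Customers arrive from the two extremes of opinion inwards, apart from their order within periods of constant arrival rate, which we do not determine. For two beliefs the limit is explicit, and waiting can grow linearly with the population even when the fluid game has an equilibrium in which nobody waits.

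## 1 Introduction

Customers who plan a visit to a congested facility often disagree about how fast it works. Ravner and Sakuma [8] modeled this as a game in which each customer picks an arrival time and evaluates the wait using her own belief about the service time distribution. The stochastic game is hard to solve, so they also studied a fluid approximation with two beliefs. They found that it can have many equilibria. For some parameters, pessimistic customers crowd the opening in one equilibrium, while in another nobody waits.

This paper asks which fluid equilibrium is the limit of the stochastic game. The multiplicity arises because an optimist in the fluid model is indifferent among all times at which she believes the queue to be empty. Her choice matters to the pessimists, who believe that the same queue is long. In the stochastic system she expects a short but positive wait at these times, and prefers those with the lowest arrival rate. We show that this preference determines the whole limiting arrival curve, although it vanishes on the fluid scale.

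The main obstacle is that the arrival rate is endogenous. It could oscillate on the time scale of a single service, with different types exploiting different troughs, and a law of large numbers would not detect this. We exclude such oscillations by a maximum principle for the equilibrium arrival rate.

**Main contributions.** Our results hold under Assumption 1 below, which for finitely many beliefs requires only finite variances.

- *Selection:* The scaled equilibrium arrival curves have a unique limit, and it is convex (Theorem 2). Uniqueness of the stochastic equilibrium is not needed.
- *Welfare:* The limit maximizes the wait of every type over all fluid equilibria. A more polarized population weakly increases the fluid wait attached to each belief (Theorem 1).
- *Order of arrivals:* Whenever the limiting arrival rate changes, the customers yet to arrive have believed service rates in an interval that shrinks from both sides. Under a density condition, the last customers are those who believe that capacity just matches demand (Theorem 3).
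- *Two beliefs:* We compute the limit for all parameters (Proposition 2). It can differ from the fluid solutions constructed in [8].

**Background and related literature.** Strategic timing of arrivals to a stochastic queue was introduced by Glazer and Hassin [3]. Hassin and Kleiner [4] studied the version without early arrivals, and [5] surveys the field. The closest limit theorem known to us is due to Juneja and Shimkin [7]. They prove convergence to the fluid equilibrium for homogeneous customers with exponential service times and tardiness costs. Their fluid equilibrium is unique, so no selection problem arises. The fluid model of [8] is motivated by that theorem, but convergence with heterogeneous beliefs is not proved there.

Fluid customers who differ in their cost parameters are known to sort monotonically in those parameters [2, 6]. The order found here is two-sided. Rybko and Shlosman [9] used an averaging property of the $M_t/G/1$ queue to show that an endogenous arrival rate relaxes to a constant. Lemma 2 is in that spirit, although its feedback rule and proof are different.

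**Paper organization.** Section 2 defines the game and Section 3 bounds its equilibrium arrival rate. Section 4 refines the fluid equilibrium and proves the welfare comparison. Section 5 proves convergence, Section 6 describes the order of arrivals, and Section 7 concludes. Two proofs are deferred to the appendices.

## 2 Model and Preliminaries

Beliefs, or types, form a compact metric space $\mathcal C$ carrying a measure $m$ of total mass $\lambda\in(0,\infty)$. A type $i$ customer believes that all service times are iid copies of $X_i>0$. Write
$$\chi_i=\mathrm EX_i,\qquad \mu_i=1/\chi_i,\qquad \kappa_i=\mathrm EX_i^2 .$$
We call $\mu_i$ the customer's *rate*, and abbreviate $m\{i:\mu_i\le p\}$ to $m(\mu\le p)$. The model of [8] has $\mathcal C=\{a,b\}$.

**Assumption 1.** The law of $X_i$ is weakly continuous in $i$, and the family $\{X_i^2\}$ is uniformly integrable.

Thus $\chi_i$ and $\kappa_i$ are continuous, $\mu_{\max}=\max_i\mu_i$ is finite, and $\mathrm E|X_j-X_i|\to0$ as $j\to i$ under the quantile coupling.

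In the $n$th game the population is Poisson with mean $n\lambda$ and the acceptance period is $[0,nT]$. Equivalently, the period is $[0,T]$ and service times are divided by $n$. The system starts empty, service is first-come first-served, and ties are broken at random. A *profile* is a measure $\Pi$ on $\mathcal C\times[0,nT]$ with first marginal $nm$. Its *arrival curve* is $A(t)=\Pi(\mathcal C\times[0,t])$, with $A(0-)=0$. Arrivals form a Poisson process with mean measure $dA$.

Let $Z_i$ be a compound Poisson process with unit rate and jumps distributed as $X_i$. Under belief $i$ the workload at time $t$ has the law of
$$V_i(t)=\sup_{0\le s\le t}\{Z_i(A(t)-A(s-))-(t-s)\}.\tag{1}$$
Its mean and the expected wait of a customer arriving at $t$ are
$$\mathrm EV_i(t)=\chi_iA(t)-\int_0^t\mathrm P(V_i(u)>0)\,du,\qquad w_i(t)=\mathrm EV_i(t)-\frac{\chi_i}{2}\bigl(A(t)-A(t-)\bigr).\tag{2}$$
By coupling, $w_i(t)$ is continuous in $i$, uniformly in $t$.

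**Definition 1.** Time $t$ is a *best response* for type $i$ if $w_i(t)=\bar w_i:=\inf_sw_i(s)$. A profile is an *equilibrium* if $t$ is a best response for $i$ for $\Pi$-almost every $(i,t)$.

All statements about customers are understood up to null sets of the profile.

**Proposition 1.** *Under Assumption 1, an equilibrium exists for every $n$.*

The proof is in Appendix B. We also use the Pollaczek–Khinchine formulas [1, Chapter VIII]. For $0\le r<\mu_i$, the stationary $M/G/1$ workload $\sup_{v\ge0}\{Z_i(rv)-v\}$ is positive with probability $r\chi_i$ and has mean
$$\varphi_i(r)=\frac{r\kappa_i}{2(1-r\chi_i)}.\tag{3}$$
The inverse of $\varphi_i$ is $\psi_i(w)=2w/(\kappa_i+2\chi_iw)$, which is Lipschitz uniformly in $i$.

**Definition 2.** The *reservation rate* of type $i$ in an equilibrium is $r_i=\psi_i(\bar w_i)<\mu_i$.

This is the constant arrival rate whose stationary wait equals the equilibrium wait of type $i$.

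## 3 General service times

We need two properties of the stochastic equilibria. Let $b_i(t)$ be the probability, under belief $i$, that for some $s<t$ the work arriving in $[s,t]$ is at least $t-s$.

**Lemma 1.** *In equilibrium, $A$ is $\mu_{\max}$-Lipschitz on $[0,nT]$, and every $t>0$ in the support of $dA$ is a best response for some type. If $t>0$ is a best response for $i$ and $A'(t)$ exists, then $A'(t)\le\mu_ib_i(t)$.*

*Proof.* If $A$ jumped at $t>0$, then by (2) every type would wait less by arriving just before $t$. Hence $A$ is continuous on $[0,nT]$ and $w_i(t)$ is jointly continuous for $t>0$. The claim about the support follows from compactness of $\mathcal C$.

If $t$ is a best response for $i$ and $0<s<t$, then (2) gives
$$\chi_i(A(t)-A(s))\le\int_s^t\mathrm P(V_i(u)>0)\,du .$$
Applied at support points, this yields the Lipschitz bound.

There are finitely many arrivals. So if the workload is positive at a sequence of times increasing to $t$, the event defining $b_i(t)$ occurs. Therefore $\limsup_{u\uparrow t}\mathrm P(V_i(u)>0)\le b_i(t)$. Divide the inequality by $t-s$ and let $s\uparrow t$. ∎

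The next lemma is the maximum principle. It says that the arrival rate can exceed the reservation rates of all recently indifferent types only slightly. Its proof is in Appendix A.

**Lemma 2.** *For every $\varepsilon>0$ there is a constant $K$, independent of $n$ and of the equilibrium, with the following property. If $A'(t)$ exists and is positive, and $A(t)-A(0)>K$, then some type $i$ has a best response $s\in(0,t]$ such that*
$$A(t)-A(s)\le K\qquad\text{and}\qquad A'(t)\le r_i+\varepsilon .$$

## 4 Fluid approximation

A fluid profile is a measure on $\mathcal C\times[0,T]$ with first marginal $m$. If its arrival curve is $A$, a customer of rate $\mu$ expects the queue
$$q_\mu(t)=\sup_{0\le s\le t}\{A(t)-A(s-)-\mu(t-s)\}$$
and the wait $\bigl(q_\mu(t)-\frac12(A(t)-A(t-))\bigr)/\mu$. Fluid equilibria are defined as in Definition 1. Note that only the rates enter this game.

For $0<s<t$ we have $q_\mu(t)-q_\mu(s)\ge A(t)-A(s)-\mu(t-s)$. As in Lemma 1, it follows that an equilibrium curve is Lipschitz on $[0,T]$ and that
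$$A'(t)\le\mu\quad\text{for a customer of rate }\mu\text{ arriving at }t>0.\tag{4}$$
Also, $q_\mu(t)=A(t)-\mu t$ if $A(u)\ge\mu u$ for all $u\le t$. For $p\ge0$ define
$$h(p)=\min_{0\le t\le T}\{A(t)-pt\},\qquad c(p)=\min\{A(0)/2,\ h(p)\}.$$
These functions are continuous and nonincreasing. Since $\min_tq_\mu(t)=h(\mu)^+$, the smallest wait available at rate $\mu$ is $c(\mu)^+/\mu$.

**Definition 3.** A fluid equilibrium is *refined* if $A$ is convex on $[0,T]$ and every customer of rate $\mu$ arriving at $t>0$ satisfies
$$A'(t)\le A'(u+)\quad\text{for all }u\in[0,T)\text{ with }q_\mu(u)=0 .$$

In words, nobody can find a time that offers both an empty queue and a lower arrival rate.

Call $\mu^*=\lambda/T$ the *critical rate*. Let $\tau(\mu)=\min\{t:A(t)\le\mu t\}$, when it exists, be the time at which the queue first clears according to rate $\mu$.

**Lemma 3.** *In a refined equilibrium:*

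(i) *$A(t)/t$ is nonincreasing, and $A'(t+)\le\mu^*\le A(t)/t$ for $0<t<T$. In particular, $q_\mu(t)=A(t)-\mu t$ for all $t$ when $\mu\le\mu^*$.*

(ii) *A customer of rate $\mu>\mu^*$ arrives at a positive time $t\ge\tau(\mu)$, and $A$ is affine on $[\tau(\mu),t]$.*

*Proof.* Consider a customer whose rate satisfies $A(u)<\mu u$ for some $u$. This covers $\mu>\mu^*$, with $u=T$. The queue $q_\mu$ is positive before $\tau=\tau(\mu)<T$ and vanishes at $\tau$. She can therefore avoid waiting, and arrives at some $t\ge\tau$. A zero wait at the opening requires $A(0)=0$, so almost every such customer has $t>0$. Definition 3 gives $A'(t)\le A'(\tau+)$, and by convexity $A$ is affine on $[\tau,t]$. This proves (ii).

Suppose a customer arrives at $t>0$ with $A(t)<tA'(t)$. By (4) the preceding argument applies to her. It gives $A(t)=\mu\tau+A'(t)(t-\tau)\ge tA'(t)$, a contradiction. Hence $tA'(t)\le A(t)$ almost everywhere, so $A(t)/t$ is nonincreasing and ends at $\mu^*$. Convexity then gives $A'\le A'(T-)\le\mu^*$. ∎

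We now compare a refined equilibrium of $m$ with an arbitrary fluid equilibrium of a population $\hat m$ having the same $\lambda$ and $T$. Hats mark the quantities of the second equilibrium.

**Lemma 4.** *Let $0\le p<\mu^*$, and suppose that the maximum of $\hat h-h$ over $[p,\infty)$ is positive and attained at $p$. Let $t$ be the largest minimizer of $A(u)-pu$. Suppose that $t>0$, and put $y=A(t)/t$. Then:*

(i) *$\hat A(t)>A(t)$.*

(ii) *Under $\hat A$, no customer with $p<\mu\le y$ arrives in $(0,t]$.*

(iii) *Under $A$, all customers with $\mu\le p$ arrive in $[0,t]$, and all those with $\mu>y$ arrive in $(0,t]$.*

*Proof.* Part (i) follows from $\hat A(t)-pt\ge\hat h(p)>h(p)=A(t)-pt$.

For (ii), let $\hat t$ be the largest minimizer of $\hat A(u)-pu$. The right derivatives of $h$ and $\hat h$ at $p$ are $-t$ and $-\hat t$, so maximality gives $\hat t\ge t$. For $p<\mu\le y$ and $u\le t$,
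$$\hat A(u)-\mu u\ge\hat h(p)-(\mu-p)u>h(p)-(y-p)t=0 .$$
Thus for $0<s<t$ the queue $\hat q_\mu(s)=\hat A(s)-\mu s$ is positive. Moreover,
$$\hat q_\mu(s)>\hat h(p)-(\mu-p)\hat t=\hat A(\hat t)-\mu\hat t\ge\hat c(\mu).$$
So $s$ is not a best response.

For (iii), if $\mu\le p$ then $q_\mu(u)>q_\mu(t)$ for all $u>t$. If $\mu>y$ then $\tau(\mu)<t$. By Lemma 3(ii), such a customer can arrive after $t$ only if $A$ is affine near $t$. Then $A(u)-pu$ would be constant near its minimizer $t$, although $t$ is the largest minimizer. ∎

Say that $m$ is *at least as polarized* as $\hat m$ if
$$m(\mu\le p)\ge\hat m(\mu\le p)\ \text{ for all }p<\mu^*,\qquad m(\mu>y)\ge\hat m(\mu>y)\ \text{ for all }y\ge\mu^*.$$

**Theorem 1.**

(i) *Let $A$ be the curve of a refined equilibrium of $m$, and let $\hat A$ be the curve of any fluid equilibrium of $\hat m$, with the same $\lambda$ and $T$. If $m$ is at least as polarized as $\hat m$, then $c(p)\ge\hat c(p)$ for all $p\ge0$.*

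(ii) *All refined equilibria of $m$ have the same arrival curve, denoted by $A^*$.*

*Remark 1.* With $\hat m=m$, part (i) says that a refined equilibrium maximizes the wait of every type over all fluid equilibria. Taking $p=0$ shows that it also has the largest crowd at the opening. Its existence follows from Theorem 2.

*Proof.* (i) For $p\ge\mu^*$, Lemma 3 gives $c(p)=h(p)=\lambda-pT\ge\hat c(p)$. Suppose that $\hat c-c$ is positive somewhere, and let $p<\mu^*$ be its largest maximizer.

If $\hat c(\mu)=\hat A(0)/2$ for some $\mu>p$, then $\mu$ would be another maximizer. Hence $\hat c(\mu)<\hat A(0)/2$ for all $\mu>p$, and $\hat c=\hat h$ on $[p,\infty)$. Since also $\hat A(0)/2\ge\hat c(p)>c(p)\ge0$, nobody with $\mu>p$ arrives at the opening under $\hat A$.

Suppose that $A(u)-pu>A(0)/2$ for all $u>0$. Then everyone with $\mu\le p$ arrives at the opening under $A$, so
$$A(0)\ge m(\mu\le p)\ge\hat m(\mu\le p)\ge\hat A(0).$$
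This gives $c(p)=A(0)/2\ge\hat c(p)$, a contradiction.

Therefore $A(u)-pu\le A(0)/2$ for some $u>0$. It follows that $c=h$ on $[p,\infty)$, and that the largest minimizer $t$ of $A(u)-pu$ is positive. Lemma 4 now yields the contradiction
$$A(t)<\hat A(t)\le\hat m(\mu\le p)+\hat m(\mu>y)\le m(\mu\le p)+m(\mu>y)\le A(t).$$

(ii) Let both equilibria be refined, with $\hat m=m$. By (i), $c=\hat c$, and in particular $A(0)=\hat A(0)$. Also $h=\hat h$ on $[\mu^*,\infty)$.

Suppose that $\hat h-h$ has a positive maximum, at $p<\mu^*$. Then $h(p)<\hat h(p)\le A(0)$, so Lemma 4 applies with $t>0$. The equality $c(p)=\hat c(p)$ forces $\hat h(p)>\hat A(0)/2$. Hence nobody with $\mu\le p$ arrives after the opening under $\hat A$, and
$$\hat A(t)-\hat A(0)\le m(\mu>y)\le A(t)-A(0).$$
This contradicts Lemma 4(i). By symmetry $h=\hat h$. A continuous, convex, nondecreasing curve satisfies $A(t)=\sup_{p\ge0}\{h(p)+pt\}$, so $A=\hat A$. ∎

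## 5 Large population limit

For each $n$ choose any equilibrium of the $n$th game, with curve $A_n$, waits $\bar w_{i,n}$ and reservation rates $r_{i,n}$. Dividing mass and time by $n$ gives a measure $\pi_n$ on $\mathcal C\times[0,T]$ with curve $a_n(t)=A_n(nt)/n$.

**Theorem 2.** *Under Assumption 1 the following hold as $n\to\infty$, with $c$ and $\tau$ computed from $A^*$.*

(i) *Every weak limit point of $(\pi_n)$ is a refined fluid equilibrium, and $a_n\to A^*$ uniformly on $[0,T]$.*

(ii) *$\bar w_{i,n}/n\to c(\mu_i)^+/\mu_i$, uniformly in $i$.*

(iii) *On $\{i:\mu_i>\mu^*\}$, the unscaled waits $\bar w_{i,n}$ converge in $m$-measure to $\varphi_i(R_i)$, where $R_i$ is the right derivative of $A^*$ at $\tau(\mu_i)$.*

*Proof.* **Step 1: Compactness.** Let $\nu_n$ be the image of $\pi_n$ under $(i,t)\mapsto(i,t,r_{i,n})$. By Lemma 1, every subsequence has a further subsequence along which $a_n\to A$ uniformly and $\nu_n\to\nu$ weakly. We work along it. The Lipschitz bound ensures that the restrictions to $\{t=0\}$ and $\{t>0\}$ converge separately. The $(i,t)$-marginal $\pi$ of $\nu$ has curve $A$.

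Put $M_{i,n}=\sup_{x\le n\lambda}|Z_i(x)-\chi_ix|$. Doob's inequality gives $\mathrm EM_{i,n}^2\le4n\lambda\kappa_i$. By (1), $\mathrm EV_i(nt)/n\to\chi_iq_{\mu_i}(t)$ uniformly in $(i,t)$. So the scaled waits converge uniformly to the fluid waits of $A$.

The excess of the fluid wait over its infimum is bounded, and is continuous on each of $\{t=0\}$ and $\{t>0\}$. Its $\pi_n$-integral tends to zero. Hence $\pi$ is a fluid equilibrium.

We also need that, for each $\theta>0$,
$$\sup_i\mathrm E(M_{i,n}-\theta n)^+\to0 .\tag{5}$$
To see this, split the jumps at a level $B$, so that $M_{i,n}\le M'+M''$. Doob's inequality gives $\mathrm E(M')^4=O(n^2)$ for the small jumps, and $\mathrm E(M'')^2\le4n\lambda\mathrm E[X_i^2;X_i>B]$ for the large ones. Therefore
$$\mathrm E(M_{i,n}-\theta n)^+\le\frac{\mathrm E(M')^4}{(\theta n/2)^3}+\frac{\mathrm E(M'')^2}{\theta n/2}\le O(1/n)+\frac{8\lambda}{\theta}\mathrm E[X_i^2;X_i>B].$$
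Let $n\to\infty$ and then $B\to\infty$.

**Step 2: Reservation rates bound later slopes from below.** Suppose that $i_n\to i$ and $r_{i_n,n}\to r$ along a subsequence. We claim that
$$A(t)-A(s)\ge r(t-s)\quad\text{for all }t\in[s,T]\tag{6}$$
in either of two cases:

(a) $q_{\mu_i}(s)=0$;

(b) $s=\lim s_n$, where $ns_n>0$ is a best response for $i_n$.

In case (a), suppose that (6) fails at $t$. Choose $\rho$ with
$$\frac{A(t)-A(s)}{t-s}<\rho<r\le\mu_i .$$
Let $u_n$ minimize $a_n(u)-\rho u$ on $[s,t]$. Since $s$ does not minimize $A(u)-\rho u$ there, $\liminf u_n>s$. By construction,
$$a_n(u_n)-a_n(v)\le\rho(u_n-v),\qquad s\le v\le u_n .$$

Split the supremum (1) for $V_{i_n}(nu_n)$ at time $ns$. Starting times after $ns$ contribute at most $\sup_{v\ge0}\{Z_{i_n}(\rho v)-v\}$. The others contribute at most
$$M_{i_n,n}+n\chi_i\bigl[q_{\mu_i}(s)+(\rho-\mu_i)(u_n-s)+o(1)\bigr]\le M_{i_n,n}-\theta n$$
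for some $\theta>0$ and all large $n$. By (3) and (5), $\bar w_{i_n,n}\le\varphi_{i_n}(\rho)+o(1)$. Applying $\psi_{i_n}$ gives $r\le\rho$, a contradiction.

In case (b), Step 1 shows that $s$ minimizes $q_{\mu_i}$ on $[0,T]$. If the minimum is zero, case (a) applies. Otherwise $q_{\mu_i}(t)=A(t)-\mu_it$ throughout, and $A(t)-A(s)\ge\mu_i(t-s)\ge r(t-s)$.

**Step 3: The arrival rates converge and the limit is convex.** For $t<T$ let
$$g(t)=\inf_{t<u\le T}\frac{A(u)-A(t)}{u-t}.$$
Then $0\le g\le A'$ almost everywhere. Fix $t\in(0,T)$ with $A(t)>A(0)$ at which every $a_n$ is differentiable. We show that $\limsup a_n'(t)\le g(t)$.

We may assume that the upper limit is positive and pass to a subsequence attaining it. Given $\varepsilon>0$, Lemma 2 supplies types $i_n$ with best responses $ns_n\in(0,nt]$ such that
$$a_n(t)-a_n(s_n)\le K/n,\qquad a_n'(t)\le r_{i_n,n}+\varepsilon .$$
Pass to limits $i$, $s$ and $r$. Then $A(s)=A(t)$. If $s<t$, (6) gives $r=0$, and if $s=t$ it gives $r\le g(t)$. In both cases $\limsup a_n'(t)\le g(t)+\varepsilon$, as required.

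On the initial interval where $A=A(0)$, the integral of $a_n'$ tends to zero. By bounded convergence, therefore, $\int_0^T(a_n'-g)^+\to0$. Since $\int_0^Ta_n'\to\int_0^TA'$ and $g\le A'$, we obtain
$$g=A'\ \text{ a.e.},\qquad a_n'\to A'\ \text{ in }L^1[0,T].\tag{7}$$
For fixed $u$, the first assertion shows that the locally Lipschitz function $t\mapsto(A(u)-A(t))/(u-t)$ has a nonnegative derivative almost everywhere on $(0,u)$. Hence $A$ is convex.

**Step 4: The limit is refined.** Fix $L>0$, extend $a_n'$ by zero to negative times, and set
$$\varphi_i^L(r)=\mathrm E\sup_{0\le v\le L}\{Z_i(rv)-v\},\qquad e_n(t)=\int_0^L|a_n'(t-v/n)-A'(t)|\,dv .$$
By (7) and continuity of translation in $L^1$, we have $\int_0^Te_n\to0$.

Consider the workload at time $nt>0$. Delete the opening crowd and all arrivals before $nt-L$. Then add independent arrivals to raise the intensity on $[nt-L,nt]$ to at least $A'(t)$. The deletion cannot increase the workload, and the added work has mean at most $\chi_ie_n(t)$. Hence
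$$\mathrm EV_i(nt)\ge\varphi_i^L(A'(t))-\chi_ie_n(t).$$
It follows that, for a constant $C$ and $\nu_n$-almost every $(i,t,r)$ with $t>0$,
$$\bigl[\psi_i(\varphi_i^L(A'(t+)))-r\bigr]^+\le Ce_n(t).$$

The time marginal of $\nu_n$ has density at most $\mu_{\max}$ on $(0,T]$, so the integral of the left side over $\{t>0\}$ tends to zero. That side is bounded, and is continuous except at countably many values of $t$. It therefore vanishes $\nu$-almost everywhere on $\{t>0\}$.

As $L\to\infty$, $\psi_i(\varphi_i^L(x))\uparrow\min\{x,\mu_i\}$. With (4), this gives $r\ge A'(t)$. Moreover, for every point $(i,t,r)$ in the support of $\nu$, the pair $(i,r)$ is a limit of pairs $(i_n,r_{i_n,n})$. Case (a) of Step 2 thus gives, $\nu$-almost everywhere on $\{t>0\}$,
$$A'(t)\le r\le A'(u+)\quad\text{for all }u<T\text{ with }q_{\mu_i}(u)=0 .\tag{8}$$
So $\pi$ is refined, and $A=A^*$ by Theorem 1(ii). The subsequence was arbitrary, which proves (i) and (ii).

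For (iii), take $u=\tau(\mu_i)$ in (8) and use Lemma 3(ii). This gives $r=R_i$ for $\nu$-almost every point with $\mu_i>\mu^*$. All the $\nu_n$ have first marginal $m$. Approximating $R_i$ and $\mathbf 1\{\mu_i>\mu^*\}$ in $L^1(m)$ by continuous functions, we conclude that
$$\int_{\{\mu_i>\mu^*\}}|r_{i,n}-R_i|\,m(di)\to0 .$$
Since $R_i\le\mu^*<\mu_i$ and $\bar w_{i,n}=\varphi_i(r_{i,n})$, part (iii) follows. ∎

## 6 Order of arrivals

### 6.1 General beliefs

Write $A=A^*$. An opening crowd forms exactly when a positive mass of customers believe that demand exceeds capacity:
$$A(0)>0\iff m(\mu<\mu^*)>0 .\tag{9}$$
Indeed, if $m(\mu<\mu^*)=0$, uniform arrivals form a refined equilibrium. Conversely, if $A(0)=0$, convexity and Lemma 3(i) give $A(t)=\mu^*t$. Every customer with $\mu<\mu^*$ then strictly prefers the opening, so these customers have no mass.

Call $t\in(0,T)$ a *bend* if $A$ is affine on no neighborhood of $t$. Put $p_0=\max\{p:c(p)=A(0)/2\}$ and
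$$\mu^-(t)=\max\{p_0,A'(t+)\},\qquad \mu^+(t)=A(t)/t .$$
By convexity and Lemma 3, $\mu^-$ is nondecreasing, $\mu^+$ is nonincreasing, and $\mu^-\le\mu^*\le\mu^+$.

**Theorem 3.** *The following hold in every refined equilibrium.*

(i) *Let $t$ be a bend. All customers with $\mu^-(t)<\mu<\mu^+(t)$ arrive after $t$. All those with $\mu<\mu^-(t)$ or $\mu>\mu^+(t)$ arrive by time $t$.*

(ii) *Suppose that the rates have a bounded density under $m$, and that $m(\mu^*-\varepsilon<\mu<\mu^*)>0$ for every $\varepsilon>0$. Then $\mu^\pm(t)\to\mu^*$ as $t\uparrow T$. Every $t<T$ sufficiently close to $T$ is a bend and satisfies*
$$\lambda-A(t)=m\bigl(A'(t+)<\mu<A(t)/t\bigr).$$

*Remark 2.* In case (ii), the customers still to come late in the day are those whose rate lies between the current arrival rate and the average arrival rate so far. The last to arrive are those with rate close to $\lambda/T$.

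*Proof.* (i) First let $\mu\le\mu^*$, so that $q_\mu(u)=A(u)-\mu u$. If $\mu<p_0$, the opening is the only best response. If $\mu<A'(t+)$, then $q_\mu$ strictly increases after $t$. If $\mu>\mu^-(t)$, the opening is not a best response and $q_\mu$ strictly decreases until some time beyond $t$.

Now let $\mu>\mu^*$ and use Lemma 3(ii). If $\mu<\mu^+(t)$, then $\tau(\mu)>t$. If $\mu>\mu^+(t)$, then $\tau(\mu)<t$, and an affine piece starting at $\tau(\mu)$ cannot pass the bend.

(ii) By (9), $A(0)>0$, and since $c(\mu^*)=0$ we have $p_0<\mu^*$. If $A'(T-)<\mu^*$, all customers with $\max\{p_0,A'(T-)\}<\mu<\mu^*$ would arrive at $T$. This contradicts continuity of $A$. Hence $A'(T-)=\mu^*$, and $\mu^\pm(t)\to\mu^*$.

Let $[s,t]$, $s<t$, be a maximal interval on which $A$ is affine with slope $p>0$. There $A(u)=h(p)+pu$. Every time in $(0,s_0)$, where $s_0=A(0)/(2\mu_{\max})$, is worse than the opening for all types, so $s\ge s_0$.

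A customer with $\mu\le\mu^*$ can arrive in $(s,t)$ only if $\mu=p$, and these customers have no mass. The other arrivals have $\tau(\mu)\in[s,t]$, so $A(t)/t\le\mu\le A(s)/s$. If $D$ bounds the density, then
$$p(t-s)\le D\Bigl(\frac{A(s)}s-\frac{A(t)}t\Bigr)\le\frac{Dh(p)}{s_0^2}(t-s).$$
Since $h(\mu^*)=0$, this is impossible for $p$ close to $\mu^*$. So all times close to $T$ are bends, and (i) gives the equation. ∎

### 6.2 Two beliefs

Let $\mathcal C=\{a,b\}$, with masses $\lambda_a,\lambda_b>0$ and rates $\mu_a<\mu_b$. If $T\ge\lambda/\mu_a$, then $A^*(t)=\lambda t/T$.

If $T\le\lambda/\mu_b$, one of cases (i)–(iv) of [8, Theorem 2] applies. It gives an equilibrium whose arrival rate after the opening is successively $0$, $\mu_a$ and $\mu_b$, with some phases possibly absent. Its curve is convex. Before time $T$ a queue can be empty only for type $b$, and only during the last phase. This equilibrium is therefore refined, and its curve is $A^*$.

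The remaining range is the one in which the types disagree about whether demand exceeds capacity.

**Proposition 2.** *Let $\lambda/\mu_b<T<\lambda/\mu_a$, and put*
$$d=\lambda_a\min\Bigl\{\frac12,\ 1-\frac{\mu_a}{\mu_b}\Bigr\},\qquad q_0=\min\{d,\ \lambda-\mu_aT\}.$$
*Then $A^*(0)=2q_0$ and $\bar w_{a,n}/n\to q_0/\mu_a>0$. The following profile is a refined equilibrium, and hence determines $A^*$.*

(i) *If $q_0=d$, type $a$ arrives along the curve $\max\{2q_0,q_0+\mu_at\}$ until time $\lambda_a/\mu_b$. Type $b$ arrives uniformly on $[\lambda_a/\mu_b,T]$.*

(ii) *If $q_0<d$ and $\mu_b>2\mu_a$, a mass $2q_0$ of type $a$ arrives at the opening. Type $b$ arrives uniformly on $[2q_0/\mu_b,(q_0+\lambda_b)/\mu_a]$. The rest of type $a$ then arrives at rate $\mu_a$ until $T$.*

(iii) *If $q_0<d$ and $\mu_b\le2\mu_a$, the curve is $\max\{2q_0,q_0+\mu_at\}$ throughout. Any mass $\lambda_b$ of the arrivals after time $q_0/(\mu_b-\mu_a)$ is assigned to type $b$.*

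*Proof.* The masses add up in each case. In (i) the curve equals $\lambda_a$ at time $\lambda_a/\mu_b$. In (ii) the final phase has mass $\lambda_a-2q_0>0$. In (iii) the curve ends at $\lambda$, and is below $\lambda_a$ at time $q_0/(\mu_b-\mu_a)$.

In each case $A(t)\ge q_0+\mu_at$, with equality at the positive times used by type $a$. On the interval used by type $b$ in (i) and (ii), it suffices to check the two endpoints. Thus type $a$ uses best responses and waits $q_0/\mu_a$. The same inequality shows that the arrival rate of type $b$ is at least $\mu_a$ when it follows a phase of rate $\mu_a$, and at most $\mu_a$ when it precedes one. Hence $A$ is convex.

All slopes are below $\mu_b$, so $q_{\mu_b}$ vanishes exactly from $\tau(\mu_b)$ onwards. In the three cases $\tau(\mu_b)$ equals $\lambda_a/\mu_b$, $2q_0/\mu_b$ and $q_0/(\mu_b-\mu_a)$, respectively. Type $b$ arrives only on the affine piece starting there. The profile is therefore a refined equilibrium, and Theorems 1 and 2 give the rest. ∎

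*Examples:*

1. Take $T=\lambda_a=\mu_a=1$, $\lambda_b=2$ and $\mu_b=8$, the parameters of [8, Figure 1(d)]. In the fluid equilibrium of [8, Theorem 2(iv)], half of type $a$ arrives at the opening and type $b$ arrives on $[3/4,1]$. In the limit of the stochastic game, all of type $a$ arrives at the opening and type $b$ arrives on $[1/8,1]$. The fluid wait of type $a$ doubles, from $1/4$ to $1/2$.

2. Let $\lambda_a/\mu_a+\lambda_b/\mu_b<T<\lambda/\mu_a$. There is a fluid equilibrium in which nobody waits: type $a$ arrives at rate $\mu_a$, and then type $b$ at rate $\mu_b$ [8, Theorem 2(vi)]. Nevertheless, the wait of type $a$ grows linearly in $n$ along every sequence of stochastic equilibria.

## 7 Conclusion

Although the fluid game with heterogeneous beliefs may have many equilibria, a large stochastic population follows a single arrival curve. Optimists avoid short random delays by arriving while the arrival rate is low, and this gives pessimists the longest waits possible in any fluid equilibrium. The variances of the believed service times affect the bounded waits of the optimists, but not the limiting curve.

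We have not determined the order of the types within an affine piece of $A^*$. This order presumably depends on finer transient terms, and may depend on the full service time distributions. The rate of convergence is also open, as is the selection made by the learning model of [8].

## Appendix A. Detailed proof of Lemma 2

The lemma follows from a statement about approximate running maxima of $A'$.

**Claim.** *For every $\varepsilon>0$ there are $\delta,K_0>0$ such that the following holds in every equilibrium of every game $n$. Suppose that $t$ is a best response for $i$, that $A'(t)$ exists, and that $A(t)-A(0)>K_0$. If $A'(s)\le A'(t)+\delta$ for almost every $s<t$ with $A(t)-A(s)\le K_0$, then $A'(t)\le r_i+\varepsilon$.*

To deduce Lemma 2, put $K=K_0(1+\mu_{\max}/\delta)$ and start at $t$. If the last hypothesis of the Claim fails, move to an earlier differentiability point, at most $K_0$ away in mass, where $A'$ is larger by more than $\delta$. As $A'\le\mu_{\max}$, this stops after at most $\mu_{\max}/\delta$ moves. The final point $s$ satisfies $A(t)-A(s)\le K$, $A(s)-A(0)>K_0$ and $A'(s)\ge A'(t)>0$. It is a best response for some type by Lemma 1, and the Claim applies there.

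*Proof of the Claim.* Otherwise, for each $k$ there is a counterexample $(A_k,t_k,i_k)$ with $\delta=1/k$ and $K_0=k$. Write $\ell_k=A_k'(t_k)$. Let $V_k$, $b_k$ and $r_k$ be the corresponding values of $V_{i_k}(t_k)$, $b_{i_k}(t_k)$ and $r_{i_k}$. Along a subsequence, $i_k\to i$, $\ell_k\to\ell$ and $r_k\to r$. By Lemma 1, $r+\varepsilon\le\ell\le\mu_i$. Hence
$$\mathrm EV_k=\varphi_{i_k}(r_k)\to\varphi_i(r)<\infty .\tag{10}$$

We enumerate arrivals backwards from $t_k$. Define
$$\gamma_k(x)=\inf\{v\in[0,t_k]:A_k(t_k)-A_k((t_k-v)-)\ge x\},\qquad\inf\emptyset=\infty .$$
Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process. Independently, let $S_j^k$ be the partial sums of iid copies of $X_{i_k}$. The finite values $\gamma_k(\xi_j)$ represent the times elapsed since the successive arrivals. Thus
$$V_k=\sup_{j\ge1}\bigl(S_j^k-\gamma_k(\xi_j)\bigr)^+,\qquad b_k=\mathrm P\bigl(S_j^k\ge\gamma_k(\xi_j)\text{ for some }j\ge1\bigr).$$

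*Old arrivals are negligible.* Let
$$Y_{k,L}=\sup_{j:\,\xi_j>L}\{S_j^k-\gamma_k(\xi_j)\}.$$
Then $Y_{k,L}\le V_k$, and $Y_{k,L}=Z_{i_k}(L)+Y'$, where $Y'$ depends only on the points beyond $L$ and their service times. For every $B>0$, Markov's inequality and independence give
$$\mathrm P(Y_{k,L}\ge0)\le\frac{\mathrm EV_k}{B}+\sup_z\mathrm P\bigl(z\le Z_{i_k}(L)\le z+B\bigr).$$
Assumption 1 supplies the Lindeberg condition, so the central limit theorem for $Z_i(L)$ holds uniformly in $i$. The last term therefore tends to zero as $L\to\infty$, uniformly in $k$. By (10),
$$\lim_{L\to\infty}\sup_k\mathrm P(Y_{k,L}\ge0)=0 .\tag{11}$$

Choose $L$ for which this supremum is at most $1/2$. Since $Y'\le Y_{k,L}$,
$$1-b_k\ge\mathrm P(\xi_1>L,\ Y'<0)\ge e^{-L}/2 .$$
Lemma 1 gives $\ell_k\chi_{i_k}\le b_k$, and hence $\ell<\mu_i$.

*Passage to the limit.* By Helly's theorem we may assume that $\gamma_k\to\gamma$ pointwise, with values in $[0,\infty]$. The hypothesis on $A_k'$ gives $\gamma_k(y)\ge\gamma_k(x)+(y-x)/(\ell_k+1/k)$ for $0\le x\le y\le k$. Consequently
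$$\gamma(0)=0,\qquad\gamma(y)\ge\gamma(x)+(y-x)/\ell\quad(0\le x\le y).\tag{12}$$
Couple the service times so that $S_j^k\to S_j$ almost surely, where the $S_j$ are partial sums of copies of $X_i$. Only finitely many $\xi_j$ lie in $[0,L]$. So (11) and the reverse Fatou lemma give
$$\ell\chi_i\le\limsup_kb_k\le\mathrm P(E),\qquad E=\{S_j\ge\gamma(\xi_j)\text{ for some }j\ge1\}.$$
By (12), $E$ is contained in $E_0=\{S_j\ge\xi_j/\ell\text{ for some }j\ge1\}$. The equalities $S_j=\xi_j/\ell$ have probability zero, so the Pollaczek–Khinchine formula gives $\mathrm P(E_0)=\ell\chi_i$. Therefore
$$\mathrm P(E_0\setminus E)=0 .\tag{13}$$

*The limiting past has constant rate.* Suppose that $\gamma(x)\ne x/\ell$ for some $x$. By (12) there are $x_0,\eta>0$ such that $\gamma(x)\ge x/\ell+\eta$ for all $x\ge x_0$. Choose $j\ge2$ with $\mathrm P(\ell S_j>x_0)>0$. With positive probability, all of $\xi_1,\dots,\xi_j$ lie in the interval
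$$\bigl(\max\{x_0,\ \ell S_{j-1},\ \ell(S_j-\eta)\},\ \ell S_j\bigr).$$
Independently, with probability $1-\ell\chi_i>0$, we have $S_l-S_j<(\xi_l-\xi_j)/\ell$ for all $l>j$.

When both events occur, $S_j>\xi_j/\ell$, so $E_0$ occurs. However, $S_l<\xi_l/\ell\le\gamma(\xi_l)$ for $l<j$, and $S_l<\xi_l/\ell+\eta\le\gamma(\xi_l)$ for $l\ge j$. So $E$ does not occur, contradicting (13).

Thus $\gamma(x)=x/\ell$ for all $x$. Fatou's lemma and (10) now give
$$\varphi_i(r)\ge\mathrm E\sup_{j\ge1}(S_j-\xi_j/\ell)^+=\varphi_i(\ell),$$
which contradicts $\ell\ge r+\varepsilon$. ∎

## Appendix B. Proof of Proposition 1

We first restrict arrivals to a finite grid, as in [8, Proposition 1], and then refine the grid. Fix $n$ and allow only the times $0,\Delta,2\Delta,\dots,nT$.

Given a vector of masses at these times, consider all profiles carried by best responses on the grid. Their mass vectors form a nonempty convex set. This correspondence has a closed graph, because waits are jointly continuous in the type and the masses, and the set of profiles is weakly compact. Kakutani's theorem gives a grid equilibrium $\Pi^\Delta$, with curve $A^\Delta$.

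Suppose that time $j\Delta>0$ carries mass $x_j>0$. It is a best response for some $i$, so (2) gives
$$0\ge w_i(j\Delta)-w_i((j-1)\Delta)\ge\chi_ix_j/2-\Delta .$$
Hence $x_j\le2\mu_{\max}\Delta$. Along a sequence $\Delta\to0$, the curves $A^\Delta$ therefore converge uniformly to a Lipschitz curve $A$. The restrictions of $\Pi^\Delta$ to $\{t=0\}$ and $\{t>0\}$ converge weakly to those of a profile $\Pi$ with curve $A$.

In (1), adding $x$ to every argument of $Z_i$ increases the expected supremum by exactly $\chi_ix$. So the mean workloads under $A^\Delta$ and $A$ differ by at most $2\chi_i\sup|A^\Delta-A|$. The waits thus converge uniformly to the waits $w_i(t)$ of $\Pi$, and the grid minima converge uniformly to $\bar w_i$.

The function $w_i(t)-\bar w_i$ is bounded, and is continuous on each of $\{t=0\}$ and $\{t>0\}$. Therefore
$$\int(w_i(t)-\bar w_i)\,d\Pi=\lim_{\Delta\to0}\int(w_i(t)-\bar w_i)\,d\Pi^\Delta=0,$$
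and $\Pi$ is an equilibrium. ∎
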